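# On the Complexity of Maximum Clique Algorithms: counting vertices gives the $\Omega(2^{0.2n})$ lower bound for branch and bound with coloring

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Lavnikevich [8] gave an $\Omega(2^{0.2n})$ lower bound on the worst-case running time of maximum clique algorithms which branch on vertices and prune by a vertex coloring. We prove this bound by a short count. On the hard graphs, twice the order of the current clique plus the number of candidate vertices falls by at most one at each branching. It has to fall by about $n/5$ before the search can stop.

The proof covers every coloring heuristic, every choice of branching vertex and every order $n$. It computes no chromatic number. On a second family of graphs the same count gives $\Omega(2^{0.212n})$ for the same algorithms.

## 1. Introduction

Many exact algorithms for the Maximum Clique Problem keep a current clique $Q$ and a set $P$ of candidates for extending it. They choose a candidate, search the cliques which contain it, and then search those which do not. A subproblem is abandoned when a coloring of $P$ shows that it cannot improve the best clique found so far.

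The main result of [8], Proposition 6.1 there, says that such an algorithm needs time $\Omega(2^{0.2n})$ in the worst case, however good its colorings are. Sections 4 and 5 below give a self-contained proof, and Section 6 improves the exponent.

As in [8], the class of algorithms is fixed by a pseudo-code. Nothing is claimed for algorithms with further rules, such as solving the components of the complement separately.

## 2. Notations and Definitions

Graphs are finite and simple. The *order* of $G=(V,E)$ is $n=|V|$, and $N(v)$ is the set of neighbors of $v$. A *non-neighbor* of $v$ is a vertex other than $v$ which is not in $N(v)$.

We write $w(G)$ for the largest order of a clique of $G$. The cliques of $G$ are the independent sets of its complement.

A *coloring* of $P\subseteq V$ with $k$ colors is a partition of $P$ into $k$ independent sets, called *color classes*. The empty set is colored with $0$ colors.

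## 3. Maximum Clique Algorithm Complexity

The following lower bounds are the closest to this work.

$2^{\Omega(n)}$. Jeroslow (1974) [7] gave an integer program on which branch and bound cannot stop before linearly many variables are fixed. Our proof uses his principle that a binary tree with no shallow leaf is large. Chvátal (1977) [4] proved exponential lower bounds for recursive proofs of bounds on the stability number. Basu, Conforti, Di Summa and Jiang [2] proved one for branch and bound with linear programming bounds, on the stable set problem for disjoint triangles.

$\Omega(2^{0.2n})$. Lavnikevich (2013) [8] used the join of $n/5$ five-cycles. The theorem and these hard graphs both come from that paper. Its argument starts from the chromatic numbers and chromatic gaps of joins. It then follows the algorithm level by level, describing the subgraphs and the optimal colorings which occur in a best-case run. We replace this analysis by one weight, and never determine which subgraphs or colorings occur. Hard instances for these algorithms were later studied by Campos, Carmo and Nogueira [3], whose text was not available for comparison.

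$n^{\Omega(k)}$. Atserias et al. [1] proved this bound for regular resolution refutations of the existence of a $k$-clique in suitable random graphs, with $k\ll n^{1/4}$. It applies to coloring-based algorithms, but this range of $k$ gives no bound of the form $2^{\Omega(n)}$.

## 4. The Join Graph

Write $n=5q+r$ with $0\le r\le 4$. Let $G_n$ be the complement of the disjoint union of $q$ five-cycles and $r$ isolated vertices. The five-cycle is self-complementary, so for $r=0$ this is the join graph $C_{5,q}$ of [8].

**Proposition 4.1.** *In the graph $G_n$:*

(a) *every vertex has at most two non-neighbors;*

(b) *every independent set has at most two vertices;*

(c) $w(G_n)=2q+r$.

**Proof.** The complement has degrees at most two and has no triangle. A largest independent set of the complement consists of two vertices from each five-cycle and all the isolated vertices. ∎

## 5. The maximum clique algorithm (pseudo-code)

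This is the scheme of [8, Section 6], except that the branching vertex may be arbitrary. The algorithm orders the vertices in any way, takes any clique as $Q_{max}$, and calls EXACT_MC$(\emptyset,V)$.

```
void EXACT_MC(clique Q, candidates P) {
    if (P is empty) {
        if (|Q| > |Q_max|) Q_max = Q;
        return;
    }
    color P by any method;
    k = number of color classes;
    while (|Q| + k > |Q_max|) {
        v = any vertex of P;
        EXACT_MC(Q + v, P ∩ N(v));
        remove v from P and from its color class;
        k = number of non-empty color classes;
    }
}
```

A *state* is the pair $(Q,P)$ at the start of a call or just after a removal. From a state, the call either returns or enters the loop. In the first case the state is a *leaf*. In the second it has two *children*,

$$(Q+v,\;P\cap N(v))\qquad\text{and}\qquad(Q,\;P-v).$$

Thus the states form a binary tree with root $(\emptyset,V)$. Each call returns once, so the number of calls equals the number of leaves.

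At a leaf, either $P$ is empty or the loop test fails. Since $Q$ and $Q_{max}$ are cliques, in both cases $P$ has a coloring with $k$ colors such that

$$|Q|+k\le w(G). \tag{1}$$

**Proposition 5.1.** *Every algorithm of the form EXACT_MC has worst-case running time $\Omega(2^{0.2n})$. On $G_n$ it makes at least $2^{n/5}$ calls if $5$ divides $n$, and at least $2^{n/5-5}$ calls for every $n$.*

**Proof.** Apply the algorithm to $G_n$, and give each state the *weight*

$$\mu=2|Q|+|P|.$$

*The root has weight $5q+r$.*

*A leaf has weight at most $4q+2r$.* By (b), a color class has at most two vertices, so $|P|\le 2k$. By (1) and (c),

$$\mu\le 2(|Q|+k)\le 2w(G_n)=4q+2r.$$

*From a state to a child, the weight falls by at most $1$.* In the first child, $Q$ gains one vertex, while $P$ loses $v$ and, by (a), at most two other vertices. So the weight falls by at most $3-2=1$. In the second child only $v$ is lost.

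Hence every leaf has depth at least $q-r$. Every other state has two children, so there are at least $2^{q-r}$ leaves. Finally, $q-r=(n-6r)/5$, which equals $n/5$ for $r=0$ and always exceeds $n/5-5$. ∎

## 6. A harder join graph

This section is not needed for Proposition 5.1. It keeps the weight and replaces the five-cycle by the Ramsey graph $H$ of Greenwood and Gleason [5]. The vertices of $H$ are the residues modulo $13$, and two of them are adjacent when they differ by $\pm1$ or $\pm5$.

The link between triangle-free Ramsey graphs and large chromatic gaps was studied by Gyárfás, Sebő and Trotignon [6]. Szabó and Zaválnij [9] used large gaps to build clique benchmarks.

**Proposition 6.1** ([5]). *The graph $H$ is $4$-regular, has no triangle, and has no independent set of five vertices.*

**Proof.** Regularity is clear. A sum of two elements of $\{\pm1,\pm5\}$ lies in $\{0,\pm2,\pm3,\pm4,\pm6\}$ modulo $13$, so there is no triangle.

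Five independent vertices would cut the cyclic order into five gaps, each at least $2$, with sum $13$. No gap equals $5$, so in some order the gaps are $2,2,2,3,4$ or $2,2,3,3,3$. In both cases a gap $2$ is next to a gap $3$. Then two of the vertices differ by $5$, a contradiction. ∎

**Proposition 6.2.** *Let $\lambda=1.46557\ldots$ be the real root of $\lambda^3=\lambda^2+1$. Every algorithm of the form EXACT_MC has worst-case running time $\Omega(\lambda^{5n/13})$, and hence $\Omega(2^{0.212n})$.*

**Proof.** Write $n=13q+r$ with $0\le r\le12$. Let $G$ be the complement of the disjoint union of $q$ copies of $H$ and $r$ isolated vertices, and put $w=w(G)$. By Proposition 6.1, every vertex of $G$ has at most four non-neighbors, every independent set has at most two vertices, and $w\le 4q+r$.

As before, (1) gives $\mu\le 2w$ at a leaf. The weight now falls by at most $5-2=3$ in the first child, and by $1$ in the second.

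We claim that the subtree of a state of weight $\mu$ has at least $\lambda^{\mu-2w}$ leaves. At a leaf this number is at most $1$. At any other state, induction from the leaves gives at least

$$\lambda^{\mu-3-2w}+\lambda^{\mu-1-2w}=\lambda^{\mu-2w}$$

leaves, which proves the claim.

At the root, $\mu-2w\ge 5q-r>5n/13-17$. So the algorithm makes at least $\lambda^{5n/13-17}$ calls, and $\frac{5}{13}\log_2\lambda=0.2121\ldots$ ∎
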